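# Robust Switchback Policy Learning under an Unknown Mixing Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A switchback experiment compares two policies along one trajectory of a non-stationary Markov decision process. When the mixing time $\mu$ is known, a suitable block length gives mean squared error $O(\mu\log T/T)$ over $T$ periods. However, $\mu$ is rarely known in advance, and the cost of not knowing it has not been determined. We treat the experiment as a behavior policy playing against adversarial transitions, and find this cost up to universal constants. No procedure attains the known-$\mu$ guarantee for all $\mu$. If a procedure keeps that guarantee at a guess $\mu_0\ge1$, its best possible error for $\mu_0\le\mu\le T^{1/3}$ is of order $(\mu^2/\mu_0)\log T/T$. We give a behavior policy, learned online, that attains this error for all such $\mu$ at once. Designs randomized in advance lose a further factor of order $\log(e\mu/\mu_0)$, and this is also tight. We obtain the same characterization for larger mixing times and for carryover of unknown finite order.

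## 1 Introduction

Ride-hailing platforms, delivery services and hospitals often evaluate an intervention on a single system that cannot be reset. The standard tool is the switchback experiment, which turns the intervention on and off over time. In the language of reinforcement learning, it is a behavior policy used to evaluate two target policies: always treat and never treat.

A growing literature asks how often to switch (Bojinov et al., 2023; Hu and Wager, 2022; Jia et al., 2024; Hu, 2026). Frequent switches let earlier actions contaminate later rewards. Rare switches confound the intervention with changes in the environment. Existing analyses balance these errors by matching the block length to the memory of the system.

These guarantees therefore rest on a prespecified property of the transitions. Johari et al. (2025) identify the resulting tuning as a practical obstacle, and Zeng et al. (2026) list the specification of carryover among the remaining questions. The existing bounds are sensitive to a wrong guess. With blocks of length $\rho$, removing carryover up to lag $K$ costs a variance factor exponential in $K/\rho$ (Jia et al., 2024, Theorem 1). *Can one experiment serve all mixing times, and if not, what is the best compromise?*

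To answer this question, we use the central idea of Chen et al. (2026): learn the data-collection policy against an adversary who chooses the transitions to maximize evaluation error. We solve both sides of this game explicitly. We make four contributions. **(1)** We construct adversarial transitions that force a polynomial price of adaptation on every design and estimator (Section 4). **(2)** We give a learned behavior policy that pays only this price, simultaneously for all mixing times (Section 5). **(3)** We show that designs randomized in advance pay an additional logarithm, with matching bounds (Sections 4 and 5). **(4)** We deduce that a one-parameter family of procedures dominates all others up to a constant, and extend the result to finite carryover (Section 6).

## 2 Related Work

**Switchback Design.** The closest works are Hu and Wager (2022) and Jia et al. (2024), who obtain error $O(\mu\log T/T)$ with a design tuned to $\mu$. Bojinov et al. (2023) and Hu (2026) optimize within families of designs for a given carryover horizon. Bojinov et al. also study misspecification and tests for that horizon, and Liu and Zhong (2026) give a further test. Xiong et al. (2024) choose a design from historical data. Guo and Liang (2026) optimize Markovian designs for N-of-1 trials, including under a robust criterion. Glynn et al. (2020) adapt the design in stationary chains. To our knowledge, no earlier work identifies which errors are jointly achievable across mixing times.

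**Behavior Policy Search.** Hanna et al. (2017) learn a behavior policy that reduces importance-sampling variance. Chen et al. (2026) make this search robust to a user-specified set of transitions, in an episodic setting with a simulator. We adopt their min–max formulation, but do not use their gradient algorithm or convergence theorem. Here there is a single trajectory, and the uncertainty set itself is unknown.

**Adaptive Estimation.** Our final selection step is a variant of the methods of Lepski (1990) and Goldenshluger and Nemirovski (1997), which Su et al. (2020) brought to off-policy evaluation. Our logarithmic lower bound follows the constrained-risk reasoning of Lepski (1990) and Brown and Low (1996). Sampling more when a test becomes suspicious goes back to Wald (1945). Polynomial adaptation frontiers also arise in continuum-armed bandits (Hadiji, 2019).

## 3 Background

### 3.1 Markov Decision Process

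In period $t\in[T]$, the system is in state $S_t$ and receives an action $W_t\in\{0,1\}$. It produces a reward $Y_t\in[-1,1]$, whose law depends on $(t,S_t,W_t)$, and independently moves to $S_{t+1}\sim P_t^{W_t}(\cdot\mid S_t)$. The state space is any finite subset of $\mathbb N$. Rewards and transitions may vary arbitrarily with $t$.

Let $\mathcal M_\mu$ be the set of such MDPs with
$$\|fP_t^w-f'P_t^w\|_{\rm TV}\le e^{-1/\mu}\|f-f'\|_{\rm TV}$$
for all $t,w$ and all distributions $f,f'$. This is the mixing condition of Hu and Wager (2022), with bounded rewards as in Johari et al. (2025). We set $e^{-K/0}=0$ for $K>0$, so $\mathcal M_0\subseteq\mathcal M_\mu$.

Let $y_t^w$ be the mean of $Y_t$ when action $w$ is always played. The estimand is the global average treatment effect
$$\tau\doteq\frac1T\sum_{t=1}^T\tau_t,\qquad \tau_t\doteq y_t^1-y_t^0 .$$
The symbols $\lesssim$, $\gtrsim$ and $C$ hide universal constants only.

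### 3.2 Behavior Policies and Risk

A behavior policy $\pi$ chooses $W_t$ from the current state, the whole past and private randomness. It is *pre-randomized* if it uses only its private randomness. An estimator $\hat\tau$ is any function of the trajectory and that randomness. Define
$$R_\mu(\pi,\hat\tau)\doteq\sup_{M\in\mathcal M_\mu}\mathbb E_{M,\pi}(\hat\tau-\tau)^2 .$$
Always $R_0\ge1/T$. Indeed, take one state and let the $2T$ potential rewards be independent signs. Exactly $T$ of them remain unseen, so the posterior variance of $\tau$ is $1/T$.

### 3.3 Robust Behavior Policy Search

For a budget $\rho\ge1$, we seek a single pair $(\pi,\hat\tau)$ that solves, up to constants and for all $\mu$ at once,
$$\min_{\pi,\hat\tau}\ \max_{M\in\mathcal M_\mu}\mathbb E_{M,\pi}(\hat\tau-\tau)^2\quad\text{subject to}\quad R_0(\pi,\hat\tau)\lesssim\rho/T. \tag{1}$$
For $K\ge\rho$, put
$$v(K)\doteq\frac{K^2}{\rho T},\qquad \tilde v(K)\doteq v(K)\log\frac{eK}{\rho}.$$
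The value of (1) will be
$$\Psi_\rho(\mu)\doteq\min\Big\{1,\ \inf_{K\ge\rho}\big[e^{-K/\mu}+v(K)\big]\Big\}.$$
Define $\tilde\Psi_\rho(\mu)$ in the same way with $\tilde v$ in place of $v$.

## 4 Solving the Inner Problem

The adversary exploits a conflict. Slow carryover can be detected only by holding one action for a long time. During such a run, the rewards of the other action go unobserved.

### 4.1 Adversarial Transitions

Divide time into $\lfloor T/(2K)\rfloor$ blocks of length $2K$. Let $H$ count the blocks in whose first half the behavior policy plays only action 1.

**Lemma 4.1 (Adversarial Transitions).** *Let $\mu\ge1$, let $K\le T/2$ be a positive integer, and let $0<\theta\le8^{-6}e^{-18K/\mu}$. There are priors $\Lambda_0$ on $\mathcal M_0$ and $\Lambda_\theta$ on $\mathcal M_\mu$, each carrying a random variable $\tau^0$, with the following properties. For any behavior policy, let $\mathbb P_0,\mathbb P_\theta$ be the resulting joint laws of the data and $\tau^0$.*

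1. *Under $\Lambda_0$, $\tau=\tau^0$, and every estimator has Bayes risk at least $K^2\,\mathbb E_0H/T^2$.*
2. *Under $\Lambda_\theta$, $\tau\ge\tau^0+\theta/32$ with probability at least $1/2$.*
3. *${\rm KL}(\mathbb P_0\|\mathbb P_\theta)\le4\theta^2\mathbb E_0H$ and ${\rm KL}(\mathbb P_\theta\|\mathbb P_0)\le4\theta^2\mathbb E_\theta H$.*

Appendix A.1 gives the construction. Accuracy on $\mathcal M_0$ limits $H$, and $H$ limits the information about $\theta$.

### 4.2 The Price of Adaptation

**Theorem 4.2 (Lower Bound).** *Let $\mu\ge1$ and $\rho\ge1$, and suppose $R_0(\pi,\hat\tau_0)\le\rho/T$.*

*(a) Every estimator $\hat\tau$, even one that knows $\mu$, satisfies $R_\mu(\pi,\hat\tau)+\rho/T\gtrsim\Psi_\rho(\mu)$.*

*(b) If $\pi$ is pre-randomized, then $R_\mu(\pi,\hat\tau_0)+\rho/T\gtrsim\tilde\Psi_\rho(\mu)$.*

The proof is given in Appendix A.2. Part (a) shows that the polynomial price is incurred during data collection. Learning $\mu$ afterwards cannot remove it.

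## 5 Solving the Outer Problem

Suppose a fraction $p$ of the time is spent in runs of length $L$. Importance sampling from these runs has variance about $L/(pT)$. The adversary of Lemma 4.1 responds with error about $pL/T$ on $\mathcal M_0$. This suggests $p\approx\rho/L$ at every scale.

Two logarithmic losses stand in the way. The errors $pL/T$ add up over scales, and selecting a scale from the data requires rare false alarms. We remove the first loss by reweighting and the second by learning the sampling rates.

### 5.1 Multi-Scale Probing

Fix an integer $\rho\in[1,T]$, and set
$$L_k\doteq\rho4^k,\qquad\sigma_k\doteq4^k\sqrt{\rho/T},\qquad\beta\doteq3/2 .$$
Thus $\sigma_k^2=v(L_k)$. The *levels* are $k=0,\dots,J$, where $J$ is the largest integer with $\sigma_J\le1$. For bookkeeping, the procedure continues past $T$ with $Y_t=\tau_t=0$.

**Probes.** The level-$k$ *cells* are $I_{k,i}\doteq((i-1)L_k,iL_k]$ for $i\ge1$. Probe $(k,i)$ has *target* $I_{k,i}$ and *window* $I_{k,i-1}\cup I_{k,i}$, with $I_{k,0}=\emptyset$. It has a uniform arm $A_{k,i}\in\{0,1\}$ and a coin $B_{k,i}\sim{\rm Bernoulli}(p_{k,i})$. It is *lit* if $B_{k,i}=1$. It is *live* if it is lit and its target lies in no window of a lit probe of higher level.

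**Weights.** Define
$$Q_{k,i}\doteq\prod_{i'=i}^{i+1}\frac{1-B_{k,i'}}{1-p_{k,i'}},\qquad D_{k,i}\doteq\prod_{j=0}^k\frac{1-B_{j,\,4^{k-j}i+1}}{1-p_{j,\,4^{k-j}i+1}} .$$
The first vanishes when a lit level-$k$ window covers $I_{k,i}$. The second vanishes when a lit probe of level at most $k$ has its target immediately after $I_{k,i}$.

Split the level-$k$ cells into consecutive *groups* of four. Within a group, the first and third cells are *partners*, as are the second and fourth. A cell is *marked* if some higher-level cell containing it has a partner with $Q=0$. Set $G_J\equiv1$. For $t\in I_{k,i}$ with partner $I_{k,i'}$, set
$$G_{k-1}(t)\doteq\begin{cases}G_k(t)\,Q_{k,i}\,(2-Q_{k,i'})&\text{if }I_{k,i}\text{ is unmarked},\\ G_k(t)\,Q_{k,i}&\text{if it is marked}.\end{cases}$$
A cell lost to a long probe thus passes its weight to its partner, much as in pivotal sampling (Deville and Tillé, 1998). Both $G_k$ and the level-$k$ marks are constant on each level-$k$ group.

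**Estimates.** Define
$$Z_{k,i}\doteq\frac{2(2A_{k,i}-1)B_{k,i}D_{k,i}}{T\,p_{k,i}}\sum_{t\in I_{k,i}}G_k(t)Y_t,\qquad Z_k(E)\doteq\sum_{i:\,I_{k,i}\subseteq E}Z_{k,i},$$
and let $\hat\tau_k\doteq\sum_iZ_{k,i}$.

> **Algorithm 1: Multi-Scale Probing (MSP)**
>
> **Input:** $T$, $\rho$, and radii $u_1,\dots,u_J$.
>
> 1. **Draw probes.** Just after period $(i-6)L_k$, compute the *gear* $r_{k,i}$ by step 2. Draw $A_{k,i}$ and $B_{k,i}$ with $p_{k,i}=4^{-k}\beta^{r_{k,i}}/32$. Draws at non-positive times are made in time order before the experiment. Ties follow any fixed order.
> 2. **Learn the rates.** Set $r_{k,1}=0$. For $i>1$, let $r=r_{k,i-1}$, and let $E$ be the union of the cells $I_{k,i'}$ with $i'\le i-6$ and $r_{k,i'}=r$. If $r<k$ and
> $$|Z_k(E)-Z_{k-1-r}(E)|>\sigma_k\beta^{-r/4},$$
> set $r_{k,i}=r+1$. Otherwise set $r_{k,i}=r$.
> 3. **Act.** Among the live probes whose windows contain $t$, play the arm of the one whose target starts last. If there is none, play 0.
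> 4. **Select.** Set $x_0=\hat\tau_0$. For $k=1,\dots,J$, let $x_k$ be the projection of $x_{k-1}$ onto $[\hat\tau_k-u_k,\hat\tau_k+u_k]$.
>
> **Return:** $x_J$ clipped to $[-2,2]$.

Step 3 has no ties: targets with a common start are nested, so at most one of them is live. The algorithm uses neither the states nor $\mu$.

### 5.2 Risk Analysis

Let $\mathcal H_{k,i}$ be the history just before probe $(k,i)$ is drawn. We begin with a single probe.

**Lemma 5.1 (Probe Estimates).** *We have $0\le G_k\le3$. The mark of $I_{k,i}$ and the value of $G_k$ on it are $\mathcal H_{k,i}$-measurable. On $\mathcal M_\mu$,*
$$\Big|\mathbb E[Z_{k,i}\mid\mathcal H_{k,i}]-\frac1T\sum_{t\in I_{k,i}}G_k(t)\tau_t\Big|\le12e^{-L_k/\mu}\frac{|I_{k,i}\cap[T]|}{T}.$$
*Moreover, $|Z_{k,i}|\lesssim\sigma_k^2\beta^{-r_{k,i}}$ and $\mathbb E[Z_{k,i}^2\mid\mathcal H_{k,i}]\lesssim\sigma_k^2\beta^{-r_{k,i}}L_k/T$.*

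See Appendix A.3 for the proof. Next we bound the error that long probes cause at lower levels. Write $\|X\|_q=(\mathbb E|X|^q)^{1/q}$ and
$$\Delta_k\doteq\frac1T\sum_t(G_k(t)-1)\tau_t,\qquad\Gamma_k\doteq\sum_{j=1}^k\sup_s\Big|\frac1T\sum_{t\le s}(G_{j-1}(t)-G_j(t))\tau_t\Big| .$$

**Lemma 5.2 (Cost of Long Probes).** *We have $\|\Gamma_k\|_{32}\lesssim\beta^{k/2}\sigma_0$. If $a\ge1$ and $\mathbb Ep_{j,i}\le a4^{-j}$ for all $j,i$, then $\mathbb E\Delta_k^2\lesssim a\sigma_0^2$.*

This is proved in Appendix A.4. The bound does not grow with the number of levels, because a bounded sequence cannot vary strongly at all scales at once.

It remains to control the sampling noise. Define
$$\xi_{k,i}\doteq Z_{k,i}-\mathbb E[Z_{k,i}\mid\mathcal H_{k,i}],\qquad N_k\doteq\sup_n\Big|\sum_{i\le n}\xi_{k,i}\Big|.$$

**Lemma 5.3 (Learned Rates).** *There is a universal $\kappa$ with the following property. Suppose the MDP lies in $\mathcal M_\mu$, $m\le J$, and $e^{-L_m/\mu}\le\sigma_m$. Then $\mathbb Ep_{k,i}\lesssim\beta^m4^{-k}$ for all $k,i$, and*
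$$\|(N_k-\kappa\sigma_k)_+\|_{32}\lesssim(7/8)^{k-m}\sigma_k\qquad(m\le k\le J).$$

Appendix A.5 contains the proof. Above level $m$, high gears are seldom reached, yet their availability makes false alarms exponentially rare in $k-m$.

**Theorem 5.4 (Upper Bound).** *Let $\rho\in[1,T]$ be an integer.*

*(a) With $u_k=(\kappa+13)\sigma_k$, MSP satisfies $R_\mu\lesssim\Psi_\rho(\mu)$ for every $\mu\ge0$.*

*(b) Freeze all gears at 0 and take $u_k=\kappa'(\sigma_k\sqrt{k+1}+\sigma_k^2(k+1))$ for a large universal $\kappa'$. The resulting design is pre-randomized and satisfies $R_\mu\lesssim\tilde\Psi_\rho(\mu)$ for every $\mu\ge0$.*

The proof is given in Appendix A.6. Both procedures satisfy the constraint in (1), since $\Psi_\rho(0)=\tilde\Psi_\rho(0)=\rho/T$.

## 6 Consequences

### 6.1 The Adaptation Frontier

**Corollary 6.1 (Complete Class).** *For every pair $(\pi,\hat\tau)$ there is a $\rho$ such that MSP has risk at most $C\,R_\mu(\pi,\hat\tau)$ for $\mu=0$ and all $\mu\ge1$. If $\pi$ is pre-randomized, the same holds for frozen MSP.*

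If $R_0>1$, this follows from clipping. Otherwise take $\rho=\lceil TR_0\rceil$. Then $\rho/T\le2R_0\le2R_\mu$, and Theorems 4.2 and 5.4 apply.

For a concrete case, let $T\ge3$, $1\le\mu_0\le\mu\le T^{1/3}$ and $\rho=\lceil\mu_0\log T\rceil$. Both infima in Section 3.3 are attained up to constants at $K=2\mu\log T$. Indeed, any $K\le\frac14\mu\log T$ already costs $T^{-1/4}$. This gives the following comparison.

| Setting | Risk on $\mathcal M_\mu$ |
|---|---|
| $\mu$ known (Hu and Wager; Jia et al.) | $O\big(\frac{\mu\log T}{T}\big)$ |
| $\mu$ unknown, learned design | $\Theta\big(\frac{\mu}{\mu_0}\cdot\frac{\mu\log T}{T}\big)$ |
| $\mu$ unknown, pre-randomized design | $\Theta\big(\frac{\mu}{\mu_0}\log\frac{e\mu}{\mu_0}\cdot\frac{\mu\log T}{T}\big)$ |

The last two rows are optimal among procedures with risk $O(\mu_0\log T/T)$ on $\mathcal M_{\mu_0}$. At the other extreme, $\Psi_\rho(\mu)\gtrsim1$ once $\mu\ge\sqrt{\rho T}$. A design with risk $O(1/T)$ on $\mathcal M_0$ therefore admits no uniformly consistent estimator at mixing time $\sqrt T$.

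### 6.2 Finite Carryover

In the model of Bojinov et al. (2023), $Y_t\in[-1,1]$ is a fixed function of $W_{t-\ell},\dots,W_t$. We keep the estimand $\tau$.

**Corollary 6.2 (Unknown Order).** *Theorems 4.2 and 5.4 hold with $\mathcal M_0$ and $\mathcal M_\mu$ replaced by the classes of order $0$ and $\ell$. The rates become $\min\{1,v(\rho+\ell)\}$ and $\min\{1,\tilde v(\rho+\ell)\}$.*

Appendix A.7 gives the changes to the proofs.

## 7 Conclusion

We have determined, up to universal constants, what a switchback experiment can guarantee when the memory of the system is unknown. In the range of Section 6.1, underestimating the mixing time by a factor $r$ multiplies the known-$\mu$ guarantee by $r$. Achieving this at all scales requires learning the behavior policy during the experiment. Our results assume bounded rewards, the constants are not optimized, and we have not evaluated the algorithm numerically.

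## A Proofs

### A.1 Proof of Lemma 4.1

We use a flag that survives only under consecutive treatments, as in the lower bound of Hu and Wager (2023). Its survival probabilities are chosen so that the rewards reveal nothing about its current value, an intertwining in the spirit of Rogers and Pitman (1981).

**Parameters.** Put
$$\lambda=e^{-1/\mu},\quad f=\min\{1,2/\mu\},\quad n=\lceil4fK\rceil+4,\quad\alpha_j=\lambda^K8^{-j}.$$
Since $n\le8K/\mu+5$, we have $\theta\le\alpha_n/8$.

Independently for each block, draw a uniform sign $\zeta$ and $U\sim{\rm Unif}[-\frac12,\frac12]$. Set $U'=U+\theta(\frac12-|U|)$. Let $\nu,\nu'$ be the laws on $\{\pm1\}$ with means $U,U'$. Then $\nu\ge1/4$ and $|\nu'-\nu|\le\theta\nu$ pointwise. Set $\tau^0=-(K/T)\sum_{\rm blocks}\zeta$. Periods after the last block have zero reward and a fixed latent state.

**The prior $\Lambda_\theta$.** The latent state is a pair $(z,y)$ with $z\in\{0,\dots,n,\dagger\}$ and $y\in\{\pm1\}$. It is *alive* if $z\ne\dagger$. Each block starts at $(0,1)$, whatever the preceding state.

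In the first half of the block, the reward is $\zeta\mathbf 1\{W_t=0\}$. After each of these $K$ periods, the state $(0,1)$ is kept with probability $\lambda$ if $W_t=1$. In every other case the state becomes $(\dagger,1)$.

In the second half, the reward is $y$ and actions are ignored. The state is *refreshed* on entering the first period of this half, and independently with probability $f$ on entering each later period. Otherwise it is unchanged. A refresh from $z\in\{n,\dagger\}$ leads to $(\dagger,y')$ with probability $\nu(y')$. A refresh from $z=j<n$ leads to
$$(j+1,y')\ \text{ with probability }\ \frac{\nu'(y')}8,$$
$$(\dagger,y')\ \text{ with probability }\ \nu(y')-\frac{\nu'(y')}8+\frac{\nu'(y')-\nu(y')}{\alpha_j}.$$
These probabilities sum to one. The last is at least $(1-\frac9{64}-\frac18)\nu(y')\ge\frac23\nu(y')$.

The rows of each kernel within the second half thus share a component of mass $2f/3\ge1-\lambda$. The rows of each kernel leaving a first-half period share a component of mass $1-\lambda$. All other kernels have identical rows. Hence the MDP lies in $\mathcal M_\mu$.

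Finally, relabel the states in each period by an independent uniform permutation, drawn as part of the prior. This preserves the mixing condition. Under the prior, the observed labels are i.i.d. uniform and act only as extra private randomness.

**Law of the rewards.** Fix $U$ and the refresh times. If the first half contains action 0, the refreshed values are i.i.d. with law $\nu$.

Otherwise, we claim that for $j\le n$ the first $j$ values are i.i.d. with law $\nu'$, and that given them the state is alive with probability $\alpha_j$. This holds for $j=0$. If it holds for $j<n$, the next value has conditional law
$$\alpha_j\Big(\nu+\frac{\nu'-\nu}{\alpha_j}\Big)+(1-\alpha_j)\nu=\nu'.$$
The conditional probability of value $y'$ together with survival is $\alpha_{j+1}\nu'(y')$. This proves the claim. Values after the $n$th are i.i.d. with law $\nu$.

The number $F$ of refreshes has mean and variance at most $n/4$. By Chebyshev's inequality, $\Pr(F>n)\le1/n$.

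**The prior $\Lambda_0$.** Use the same first-half rewards and i.i.d. uniform states. Draw all second-half rewards in advance, as part of the prior, using the same refresh process with values i.i.d. from $\nu$. Each resulting MDP lies in $\mathcal M_0$ and has $\tau=\tau^0$.

**Property 1.** The likelihood of the data does not depend on the signs $\zeta$ of the blocks counted by $H$. These signs remain independent and uniform under the posterior. The posterior variance of $\tau$ is therefore $K^2H/T^2$.

**Property 2.** In each second-half period, $\tau_t\ge(U'-U)\Pr(F\le n)\ge\frac\theta2(\frac12-|U|)$. The variables $\frac12-|U|$ are independent and symmetric about $1/4$. Their average is thus at least $1/4$ with probability at least $1/2$. There are at least $T/(4K)$ blocks, so on this event $\tau-\tau^0\ge\theta/32$.

**Property 3.** Given the past, the second-half rewards have the same law under both priors unless the block is counted by $H$. In that case, condition on the refresh times.

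If $F\le n$, data processing bounds either divergence by the corresponding divergence between the laws of $U$ and $U'$. The latter has density $1/(1+\theta)$ on $[-\frac12,\frac\theta2]$ and $1/(1-\theta)$ on $[\frac\theta2,\frac12]$. Since ${\rm KL}\le\chi^2$, both divergences are at most $2\theta^2$.

If $F>n$, condition also on $U$. Only $n$ values differ in law, so both divergences are at most $2n\theta^2$.

By convexity, each counted block contributes at most $4\theta^2$. The signs, labels and private randomness have the same law under both priors. The chain rule completes the proof. ∎

### A.2 Proof of Theorem 4.2

Write $\psi=v$ in part (a). Write $\psi=\tilde v$ and $\hat\tau=\hat\tau_0$ in part (b). Let $R=R_\mu(\pi,\hat\tau)$, and let $C_0\ge2$ be a large universal constant. We first show that for integers $K\ge C_0\rho$,
$$\psi(K)\le e^{-36K/\mu}\quad\Longrightarrow\quad R\gtrsim\psi(K). \tag{2}$$

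The hypothesis gives $K^2\le\rho T$, so $K\le T/2$. Apply Lemma 4.1 with $\theta^2=8^{-12}\psi(K)$. Property 1, applied to $\hat\tau_0$, gives $\mathbb E_0H\le1/v(K)$.

Let $\delta=\theta/64$ and $\mathcal E=\{\hat\tau-\tau^0>\delta\}$. Suppose $R\le\delta^2/8$. Markov's inequality, Property 2 and $\mathcal M_0\subseteq\mathcal M_\mu$ give
$$\mathbb P_\theta(\mathcal E)\ge\tfrac38,\qquad\mathbb P_0(\mathcal E)\le R_0(\pi,\hat\tau)/\delta^2\le\tfrac18 .$$

In part (a), Pinsker's inequality gives ${\rm KL}(\mathbb P_0\|\mathbb P_\theta)\ge1/8$. Property 3 bounds this divergence by $4\cdot8^{-12}$, a contradiction.

In part (b), $\mathbb P_0(\mathcal E)\le\rho/(T\delta^2)\lesssim(\rho/K)^2$. Hence
$${\rm KL}(\mathbb P_\theta\|\mathbb P_0)\ge\mathbb P_\theta(\mathcal E)\log\frac1{\mathbb P_0(\mathcal E)}-\log2\ge\frac34\log\frac K\rho-C.$$
Pre-randomization gives $\mathbb E_\theta H=\mathbb E_0H$, so Property 3 bounds the left side by $4\cdot8^{-12}\log(eK/\rho)$. This is a contradiction for large $C_0$, which proves (2).

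Now let $K$ be the least integer with $K\ge C_0\rho$ and $\psi(K)>e^{-36K/\mu}$. Note that $\psi(\rho)=\rho/T$, and $\psi(aK')\le a^3\psi(K')$ for $a\ge1$ and $K'\ge\rho$. If $K=\lceil C_0\rho\rceil$, then $\psi(K)\lesssim\rho/T$. Otherwise (2) applies to $K-1$, and $\psi(K)\lesssim R$. In both cases,
$$e^{-36K/\mu}+\psi(36K)\lesssim\psi(K)\lesssim R+\rho/T.$$
The left side is the objective defining the rate, evaluated at $36K$. ∎

### A.3 Proof of Lemma 5.1

**Bounded weights.** Since $r_{k,i}\le k$,
$$p_{k,i}\le\bar p_k\doteq(3/8)^k/32,\qquad\sum_k\bar p_k\le1/20 .$$
Thus $D_{k,i}\le2$, and any product of $Q$'s from distinct levels is at most $(20/19)^2$. A factor $2-Q$ lies in $[0,1]$ unless $Q=0$. In that case all cells further down are marked, so at most one factor equals 2. Hence $0\le G_k\le3$.

It follows that $|Z_{k,i}|\le12B_{k,i}L_k/(Tp_{k,i})$. The two moment bounds follow from $L_k/(Tp_{k,i})=32\sigma_k^2\beta^{-r_{k,i}}$.

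**Timing.** Let $I_{j,i'}\supseteq I_{k,i}$ with $j>k$. The weight and mark of $I_{k,i}$ involve only level-$j$ coins of index at most $i'+3$. These are drawn by time
$$(i'-3)L_j\le(i-1)L_k-2L_j<(i-6)L_k .$$
This proves measurability. The coins in $D_{k,i}$ are drawn at times $iL_k-5L_j$ for $j\le k$, hence after probe $(k,i)$. Also $Z_{k,i}$ is known at time $iL_k$, so step 2 is well defined.

**Execution.** Suppose $(k,i)$ is live and $D_{k,i}>0$. We claim that its arm is played throughout its window. Otherwise there is a live probe of some level $j$, with target $(s,s+L_j]$, such that
$$s>(i-1)L_k\qquad\text{and}\qquad s-L_j<iL_k .$$
If $j>k$, its window contains $I_{k,i}$, contradicting the liveness of $(k,i)$. If $j\le k$, then $s\le iL_k$. Equality contradicts $D_{k,i}>0$. Strict inequality forces $j<k$ and places its target inside $I_{k,i}$, so it is not live.

**Bias.** If $G_k=0$ on the cell, there is nothing to prove. Otherwise no lit higher-level window covers the cell. Given $\mathcal H_{k,i}$, the variable
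$$2\cdot\mathbf 1\{A_{k,i}=w\}\,B_{k,i}D_{k,i}/p_{k,i}$$
is the likelihood ratio of a modified experiment. In it, $A_{k,i}$ is forced to $w$, $B_{k,i}$ to 1, and the coins in $D_{k,i}$ to 0. This holds with learned rates because each rate is the conditional probability of its coin given the past.

The modified experiment plays $w$ throughout the window. For $i>1$, at least $L_k$ transitions under $w$ immediately precede each target period $t$. The mean of $Y_t$ is therefore within $2e^{-L_k/\mu}$ of $y_t^w$. For $i=1$ it equals $y_t^w$. Subtracting the two arms and using $G_k\le3$ gives the bound. ∎

### A.4 Proof of Lemma 5.2

We use Freedman's inequality (Freedman, 1975). Let $X$ be a martingale started at zero, with increments bounded by $b$ and conditional variances summing to at most $V$. Then $\Pr(\sup_n|X_n|\ge x)\le2\exp(-x^2/(2V+2bx))$. Integration gives
$$\big\|\sup_n|X_n|\big\|_q\lesssim\sqrt{qV}+qb\qquad(q\ge2). \tag{3}$$

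For a level-$j$ group $g$, let
$$\eta_{j,g}=\frac1T\sum_{t\in g}(G_{j-1}(t)-G_j(t))\tau_t .$$
For partners $I,I'$ in $g$, let $x,x'$ be their values of $Q-1$, and let $s,s'$ be their sums of $\tau_t$. Note that $|s|,|s'|\le2L_j$. The pair contributes
$$\frac{G_j}T\big[(x-x')(s-s')-xx'(s+s')\big]\quad\text{if unmarked},\qquad\frac{G_j}T(xs+x's')\quad\text{if marked}. \tag{4}$$
If $I=I_{j,i}$, then $|x|\le\min\{1,\ B_{j,i}+B_{j,i+1}+3\bar p_j\}$. Partners use disjoint coins. Conditionally on the history before the group's first coin, we therefore have $\mathbb Ex^2\lesssim\bar p_j$ and $\mathbb E(xx')^2\lesssim\bar p_j^2$.

For each coin, put $\epsilon=(p-B)/(1-p)$. These variables are martingale differences in the order of drawing, and $Q_{j,i}=(1+\epsilon_{j,i})(1+\epsilon_{j,i+1})$. By (4), $\eta_{j,g}$ is a multilinear polynomial in five consecutive level-$j$ variables $\epsilon$, with no constant term. By Lemma 5.1, its coefficients are known before the first of them is drawn.

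**The bound on $\Gamma_k$.** For fixed $j$, the $\eta_{j,g}$ over odd groups form a martingale difference sequence, and so do those over even groups. The increments are $\lesssim L_j/T\le\sigma_0$. The conditional variances sum to $\lesssim\bar p_jL_j/T\le\beta^j\sigma_0^2$. An incomplete group contributes $\lesssim\sigma_0$. Apply (3) and sum over $j\le k$.

**The bound on $\Delta_k$.** We have $\Delta_k=\sum_{j>k}\sum_g\eta_{j,g}$. Collect the monomials of each $\eta_{j,g}$ according to their last coin. Terms with different last coins are orthogonal, including across levels. Each coin appears as a variable in at most two groups. Hence
$$\mathbb E\Delta_k^2\le2\sum_{j,g}\mathbb E\eta_{j,g}^2 .$$
The hypothesis gives $\mathbb Ex^2\lesssim a4^{-j}=a\rho/L_j$. A level-$j$ group is marked with probability at most $2\sum_{j'>j}\bar p_{j'}\lesssim\bar p_j$. By (4),
$$\mathbb E\Delta_k^2\lesssim\frac{a\rho}{T^2}\sum_j\sum_{\text{pairs}}\frac{(s-s')^2}{L_j}+\sum_j\frac{\bar p_j^2L_j}{T}.$$
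The functions $(\mathbf 1_I-\mathbf 1_{I'})/\sqrt{2L_j}$, over all levels and pairs, are orthonormal. By Bessel's inequality, the double sum is at most $2\sum_t\tau_t^2\le8T$. The last sum is at most $\sigma_0^2\sum_j(9/16)^j$. ∎

### A.5 Proof of Lemma 5.3

All norms in this proof are $\|\cdot\|_{32}$. Define
$$N_k^r=\sup_n\Big|\sum_{i\le n}\xi_{k,i}\mathbf 1\{r_{k,i}=r\}\Big| .$$
The gear $r_{k,i}$ is $\mathcal H_{k,i}$-measurable, and $\xi_{k,i}$ is $\mathcal H_{k,i+6}$-measurable. Each residue class of $i$ modulo 6 thus gives a martingale. At most $2T/L_k$ cells meet $[T]$. Lemma 5.1, (3) and $\sigma_k\le1$ give
$$\|N_k^r\|\lesssim\sigma_k\beta^{-r/2},\qquad N_k\le\sum_rN_k^r,\qquad\|N_k\|\lesssim\sigma_k. \tag{5}$$

Fix $k\ge m$ and put $d=k-m$. For $r<d$, the comparison level $j=k-1-r$ is at least $m$. By Lemma 5.1, for any interval $E$ made of level-$k$ cells,
$$\Big|Z_k(E)-Z_j(E)-\sum_{I_{k,i}\subseteq E}\xi_{k,i}\Big|\le\varepsilon_{k,r}\doteq2N_j+2\Gamma_k+24\sigma_m. \tag{6}$$
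Gears never decrease, so the sets tested in step 2 are such intervals. By (5) and Lemma 5.2,
$$\|\varepsilon_{k,r}\|\lesssim4^{-r}\sigma_k+\beta^{k/2}4^{-k}\sigma_k\lesssim\sigma_k\beta^{-r/2}.$$

**Expected rates.** Let $r^*$ be the largest gear used at level $k$. For $r<d$, leaving gear $r$ requires $N_k^r+\varepsilon_{k,r}>\sigma_k\beta^{-r/4}$. By Markov's inequality, $\Pr(r^*>r)\lesssim\beta^{-8r}$. For $d\ge1$ this gives
$$\mathbb E\beta^{r^*}\le1+\sum_{r<d}\beta^{r+1}\Pr(r^*>r)+\beta^k\Pr(r^*>d-1)\lesssim\beta^m .$$
For levels $k\le m$, we have $\beta^{r^*}\le\beta^m$ directly. This proves the first claim.

**Noise.** Let $r<d$, so that also $r<k$. If indices $i-1$ and $i$ both have gear $r$, then the test on the gear-$r$ cells up to index $i-6$ did not fire. At most six further terms bring the sum up to index $i$. The first index of a gear contributes just one term. By (6) and Lemma 5.1,
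$$N_k^r\le\sigma_k\beta^{-r/4}+C\sigma_k\beta^{-r}+\varepsilon_{k,r}.$$
Summing over $r$ gives, for a universal $c_1$,
$$N_k\le c_1\sigma_k+2\sum_{j=m}^{k-1}N_j+V_k,\qquad V_k\doteq d(2\Gamma_k+24\sigma_m)+\sum_{r\ge d}N_k^r .$$
We have $\beta^{k/2}\sigma_0\le\beta^{d/2}\sigma_m$ and $4\beta^{-1/2}<7/2$. By (5) and Lemma 5.2, $\|V_k\|\le c_2(7/2)^d\sigma_m$ for a universal $c_2$.

Take $\kappa=3c_1$ and $X_k=(N_k-\kappa\sigma_k)_+$. Since $\sum_{j<k}\sigma_j\le\sigma_k/3$,
$$X_k\le2\sum_{j=m}^{k-1}X_j+V_k .$$
Since $2\sum_{d'<d}(7/2)^{d'}\le\frac45(7/2)^d$, induction gives
$$\|X_k\|\le5c_2(7/2)^d\sigma_m=5c_2(7/8)^d\sigma_k .\qquad∎$$

### A.6 Proof of Theorem 5.4

**Choice of level.** Let $\psi=v$ in part (a) and $\psi=\tilde v$ in part (b). Fix $K\ge\rho$ and put $\phi=e^{-K/\mu}+\psi(K)$. Clipping bounds the risk by 16, so it suffices to show $R_\mu\lesssim\phi$ when $\phi<1/64$.

Let $m\ge0$ be the least integer with $\psi(L_m)\ge\phi$. Then $L_m\ge K$ and
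$$e^{-L_m/\mu}\le\psi(L_m)\le64\phi<1 .$$
In particular, $m\le J$.

**Selection.** Let $\tau^\circ=\tau+\Delta_m$, and let $e_k=(|\hat\tau_k-\tau^\circ|-u_k)_+$ be its distance to the $k$th interval. Here $u_0$ is given by the same formula as the other radii. Then $|x_m-\tau^\circ|\le2u_m+e_m$. Projection onto an interval gives
$$|x_k-\tau^\circ|\le\max\{|x_{k-1}-\tau^\circ|,\ e_k\}.$$
Therefore
$$\mathbb E(x_J-\tau)^2\lesssim\mathbb E\Delta_m^2+u_m^2+\sum_{k\ge m}\mathbb Ee_k^2. \tag{7}$$
By Lemma 5.1, for $k\ge m$,
$$|\hat\tau_k-\tau^\circ|\le N_k+\Gamma_k+12e^{-L_m/\mu}. \tag{8}$$
We also use the inequality $(x-s)_+^2\le s^2(x/s)^q$, valid for $x\ge0$, $s>0$ and $q\ge2$.

**Part (a).** Here $e^{-L_m/\mu}\le\sigma_m^2\le\sigma_m$, so Lemma 5.3 applies. With Lemma 5.2 it gives $\mathbb E\Delta_m^2\lesssim\beta^m\sigma_0^2\le\sigma_m^2$.

By (8), $e_k\le(X_k+\Gamma_k-\sigma_k)_+$, where $X_k=(N_k-\kappa\sigma_k)_+$. The two lemmas give $\|X_k+\Gamma_k\|_{32}\lesssim(7/8)^{k-m}\sigma_k$. Hence
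$$\mathbb Ee_k^2\lesssim\sigma_m^2\big(16\cdot(7/8)^{32}\big)^{k-m}\le\sigma_m^24^{-(k-m)}.$$
By (7), the risk is $\lesssim\sigma_m^2\le64\phi$.

**Part (b).** Lemmas 5.1 and 5.2 do not depend on the rule for changing gears, so they still hold. With frozen gears, $\mathbb E\Delta_m^2\lesssim\sigma_0^2$. Also
$$(m+1)\sigma_m^2\le\tilde v(L_m)\le2(m+1)\sigma_m^2 .$$
Since $\tilde v(L_m)<1$, this gives $u_m^2\lesssim\phi$ and $e^{-L_m/\mu}\le\sigma_m\sqrt{2(m+1)}$. For $\kappa'\ge40$, (8) then yields
$$e_k\le(N_k-u_k/2)_++(\Gamma_k-\sigma_k)_+ .$$
Apply (3) to the six residue classes with $q=8(k+1)$. For large $\kappa'$, this gives $\|N_k\|_q\le u_k/4$. Together with Lemma 5.2,
$$\mathbb Ee_k^2\lesssim u_k^2\,2^{-8(k+1)}+\sigma_k^2\big(\beta^{1/2}/4\big)^{32k}\lesssim4^{-k}\sigma_0^2 .$$
By (7), the risk is $\lesssim\phi$. ∎

### A.7 Proof of Corollary 6.2

**Upper bounds.** The mixing condition was used only for the bias in Lemma 5.1. Under carryover of order $\ell$, this bias is zero whenever $L_k\ge\ell$. Run Appendix A.6 with $K=\rho+\ell$ and $\phi=\psi(K)$.

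**Lower bounds.** Let $2K\le\min\{\ell,T\}$ and $0<\theta\le8^{-6}$. Keep the first-half rewards of Appendix A.1. Under $\Lambda_0$, let every second-half reward in a block equal $U$. Under $\Lambda_\theta$, let it equal $U'$ if the first half used only action 1, and $U$ otherwise.

These models have orders 0 and at most $\ell$. The three properties of Lemma 4.1 hold by the same arguments, with Property 3 needing only the divergence between $U$ and $U'$. Thus (2) holds with $e^{-36K/\mu}$ replaced by $\mathbf 1\{2K\le\ell\}$.

Let $K$ be the least integer with $K\ge C_0\rho$ and $\psi(K)>\mathbf 1\{2K\le\ell\}$. As in Appendix A.2, $\psi(K)\lesssim R+\rho/T$. Either $\psi(K)>1$ or $K>\ell/2$, so $\psi(K)\gtrsim\min\{1,\psi(\rho+\ell)\}$. ∎
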